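\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}
\title{Every Level at Once: On Sharp Generalization Bounds for Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The level at which a Hierarchical Clustering (HC) is cut is chosen after seeing the data, so learning guarantees must hold at all levels simultaneously. Vaz, de Mello and Grossi proposed such a guarantee for Betti numbers, using a martingale hypothesis and a union bound over the levels. We dispense with both. For single linkage on $n$ points drawn from any distribution, the number of clusters stays within $O(\sqrt{\kappa n})$ of its mean at all levels, with Gaussian tails, where $\kappa$ is the \emph{star number} of the metric space. In every normed space this rate is optimal up to a universal constant once $n\ge\kappa$, and a distribution-free guarantee exists if and only if $\kappa<\infty$. For one-dimensional homology no such guarantee exists, even in the plane, but a bound on the local mass restores the rate $\sqrt n$ in every degree. The same method gives a functional central limit theorem for Betti curves that extends across the percolation threshold.
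\end{abstract}

\begin{keyword}
Data Clustering \sep Persistent Homology \sep Betti Curves \sep Uniform Concentration \sep Algorithm Stability
\end{keyword}
\end{frontmatter}

\section{Introduction}

A learning guarantee is useful only if it survives model selection. Supervised Machine Learning meets this demand with bounds that are uniform over a class of models, and whose price is the Vapnik--Chervonenkis dimension of the class rather than its cardinality~\cite{vapnik}. The prototype is the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{dkw}, which controls all thresholds on the real line at the same rate as a single one.

Unsupervised learning has fewer results of this kind. After Kleinberg's impossibility theorem~\cite{kleinberg}, Carlsson and M\'emoli~\cite{cm} established the stability and convergence of single linkage as a Hierarchical Clustering (HC) method. Vaz, de Mello and Grossi~\cite{vaz} then proposed to measure generalization through the Betti numbers $\beta_p(X;t)$ of the model built from a dataset $X$ at level $t$. They named the tension between unstable fine levels and uninformative coarse ones the Coarse-Refinement dilemma. With $X^q$ denoting $X$ together with $q$ new i.i.d.\ points, their main theorem (HC $p$-homology convergence) reads
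\begin{equation}\label{eq:source}
\Prob\Big(\sup_t\sum_{q=1}^m|\beta_p(X^q;t)-\beta_p(X;t)|>m\epsilon\Big)\le 2M\exp\Big(-\frac{m\epsilon^2}{2\tilde c_p^2}\Big),
\end{equation}
where $M$ is the number of levels and $\tilde c_p$ bounds the summands.

Two issues limit Inequality~\ref{eq:source}. First, it assumes that $q\mapsto\beta_p(X^q;t)$ is a martingale. This forces the summands to vanish (Remark~\ref{rmk:mart}), while without the assumption the inequality fails (Section~\ref{sec:toy}). Second, it pays for the number of levels, whereas the level is a real parameter whose critical values depend on the sample.

We address the first issue by centering the Betti numbers at their means. For the second, we observe that inserting a point changes the Betti curve by a function of small \emph{total variation}, and prove that this suffices for uniform concentration. The {\bf main contributions} are:
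\begin{enumerate}
\item[i)] a distribution-free inequality for the number of single-linkage clusters of $n$ i.i.d.\ points in a metric space with star number $\kappa$ (Theorem~\ref{thm:h0}),
\[
\Prob\Big(\sup_{t\ge0}|\beta_0-\E\beta_0|>34\sqrt{\kappa n}+n\epsilon\Big)\le e^{-n\epsilon^2/(8\kappa)};
\]
\item[ii)] a matching lower bound on the rate, which shows that $\kappa$ plays the role of the Vapnik--Chervonenkis dimension (Theorem~\ref{thm:char});
\item[iii)] a corrected form of Inequality~\ref{eq:source} for general HC methods, free of $M$ and of the martingale hypothesis (Theorem~\ref{thm:hc});
\item[iv)] uniform bounds of order $\sqrt n$ in every homological degree (Theorems~\ref{thm:local} and~\ref{thm:all});
\item[v)] a functional central limit theorem for Betti curves (Theorem~\ref{thm:fclt} and Corollary~\ref{cor:cases}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} states the problem and our main tool; Section~\ref{sec:h0} treats $H_0$ and Section~\ref{sec:hp} arbitrary degrees; Section~\ref{sec:limit} identifies the limit law; Section~\ref{sec:examples} contains the lower bounds and Section~\ref{sec:conclusion} concludes.

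\section{Related work}\label{sec:related}

Yogeshwaran, Subag and Adler~\cite{ysa} proved a stretched-exponential concentration inequality for Betti numbers at a single level in the thermodynamic regime, where each point has a bounded expected number of neighbors. Krebs~\cite[Theorem~2.7]{krebs} obtained a similar inequality for persistent Betti numbers of dependent data in more general spaces. It concerns fixed levels, assumes a covering condition, and bounds the probability of a deviation $n^a$, $a>1/2$, by a polynomial times $\exp(-cn^{(2a-1)/(2p+3)})$. For Betti numbers of i.i.d.\ data, Theorem~\ref{thm:local} raises the exponent to $\min\{2a-1,a/(p+2)\}$, needs no covering condition, and controls the supremum over levels. For $H_0$, bounded differences and a union bound over a grid give the rate $\kappa\sqrt{n\ln n}$. We know of no earlier distribution-free bound without the logarithm.

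On the asymptotic side, laws of large numbers and central limit theorems at finitely many levels were proved in~\cite{ysa,hst,gtt,kp}, and in~\cite{lpy} for edge-length statistics of minimal spanning trees. Functional limit theorems have needed a device that suppresses percolation: Biscio et al.~\cite{biscio} count only features of bounded size, and Krebs and Hirsch~\cite{kh} use windows that grow in a single direction. Those two papers handle two-parameter persistent Betti numbers. We handle one-parameter Betti curves, with neither restriction.

Our main tool comes from Banach space theory. Ivanisvili, van Handel and Volberg~\cite{ivv} proved a dimension-free Pisier inequality on the discrete cube, later extended to the biased cube by Gordin~\cite{gordin}. The first step in the proof of Lemma~\ref{lem:main} is their argument, written on a general product space. Maurer and Pontil~\cite{mp} gave another symmetrization inequality for nonlinear statistics, but it needs small second-order differences, which Betti numbers lack. The new ingredient here is the combination of the argument of~\cite{ivv} with total variation bounds for topological insertion costs.

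\section{Restating the generalization problem}\label{sec:setting}

Throughout, $(\Omega,\varrho)$ is a separable metric space with closed balls $\mathbb B(x,r)$, and $X_n=(x_1,\dots,x_n)$, $n\ge2$, is an i.i.d.\ sample from a Borel probability measure $\mu$. Points are identified by their indices, so repetitions are allowed. Homology is taken over a fixed field, and levels range over an interval $I=[t_0,T]$ or $[t_0,\infty)$.

\begin{defn}[Curves]
A curve is a bounded right-continuous function $h:I\to\mathbb R$. We write $\|h\|=\sup_I|h|$ and $\|h\|_V=|h(t_0)|+\mathrm{TV}(h;I)$, where $\mathrm{TV}$ is the total variation. Thus $\|h\|\le\|h\|_V$.
\end{defn}

\begin{defn}[HC method]
An HC method assigns to each finite dataset $Y$, regardless of its order, a filtration indexed by $I$ whose Betti numbers $\beta_p(Y;t)$ are measurable in $Y$ and form a curve $\beta_p(Y)$.
\end{defn}

At level $t$, the Vietoris--Rips filtration consists of the index sets $\sigma$ of diameter at most $t$. Its connected components are the single-linkage clusters. The \v Cech filtration consists of the $\sigma$ with $\inf_{z\in\Omega}\max_{i\in\sigma}\varrho(z,x_i)\le t/2$. In both, edges have length at most $t$.

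\begin{rmk}\label{rmk:mart}
Fix $X$ and $t$, and suppose that $\beta_p(X^q;t)$ is a bounded martingale in $q$, as Inequality~\ref{eq:source} requires. It converges almost surely and in $L^1$. The limit is invariant under finite permutations of the new points, so it is constant by the Hewitt--Savage law. Hence $\beta_p(X^q;t)=\beta_p(X;t)$ almost surely for all $q$. An informative bound must therefore allow the mean to drift.
\end{rmk}

For $0<a\le b$ put $\Psi(a,b)=\sqrt{a\ln(4b/a)}$, and let $\Psi(0,b)=0$. On this domain $\Psi$ is nondecreasing in each variable. It is also concave, since $\Psi^2$ is the perspective of a concave function. The following lemma is proved in~\ref{app:proofs}.

\begin{lemma}[Uniform Efron--Stein inequality]\label{lem:main}
Let $x=(x_1,\dots,x_n)$ have independent coordinates. Let $F,F^{(1)},\dots,F^{(n)}$ be uniformly bounded curves depending measurably on $x$, where $F^{(j)}$ does not depend on $x_j$. Put $g_j=F-F^{(j)}$ and
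\[
A_*=\E\sup_t\sum_jg_j(t)^2,\qquad A=\E\sum_j\|g_j\|^2,\qquad B=\E\sum_j\|g_j\|\,\|g_j\|_V,
\]
and assume $B<\infty$. Then, with a universal constant $C$,
\begin{align}
\E\|F-\E F\|&\le14\,\Psi(A,B)\le17\sqrt B,\label{eq:main1}\\
\E\|F-\E F\|&\le C\,(A_*B)^{1/4}.\label{eq:main2}
\end{align}
\end{lemma}

In our applications, $F^{(j)}$ is the same statistic as $F$ computed without the $j$-th point, and we call $g_j$ the \emph{insertion cost} of that point.

\section{Distribution-free bounds for the homology group $H_0$}\label{sec:h0}

This section concerns single linkage. A point can be influential only by joining many clusters at once, which motivates the next definition.

\begin{defn}[Star number]
A $k$-star at level $t$ consists of a center $x$ and leaves $y_1,\dots,y_k$ in $\Omega$ such that $\varrho(x,y_i)\le t$ for all $i$ and $\varrho(y_i,y_l)>t$ for $i\ne l$. The star number $\kappa\ge1$ is the supremum of the $k$ for which a $k$-star exists at some level.
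\end{defn}

In a normed space, $\kappa$ is the strict kissing number, known to govern the degrees of minimal spanning trees~\cite{rs}. It equals $5$ in the Euclidean plane and is at most $3^d$ in dimension $d$.

\begin{thm}[Uniform $0$-homology convergence]\label{thm:h0}
Let $\kappa<\infty$ and $t_0\ge0$. Let $N$ be the minimum of $n$ and the least number of sets of diameter at most $t_0$ that cover the support of $\mu$. Then $Z=\sup_{t\ge t_0}|\beta_0(X_n;t)-\E\beta_0(X_n;t)|$ satisfies, for all $\epsilon>0$,
\[
\E Z\le34\sqrt{\kappa N},\qquad \Prob(Z>\E Z+N\epsilon)\le\exp\Big(-\frac{N\epsilon^2}{8\kappa}\Big).
\]
\end{thm}

\begin{pf}
\emph{Insertion costs.} Split the indices into at most $N$ nonempty cells of diameter at most $t_0$, using singletons if $N=n$. Take a minimal spanning tree on the cells, where two cells are joined by an edge between a closest pair of their points. Let $d_j$ be the number of tree edges ending at index $j$, so that $\sum_jd_j\le2N$. Put $e_j=1$ if the cell of $j$ has another member, and $e_j=0$ otherwise. Since $n\ge2$, we have $d_j+e_j\ge1$.

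Let $\Gamma_t$ be the graph joining points at distance at most $t$, and let $k_j(t)$ count the components of $\Gamma_t-j$ adjacent to $j$. Then $g_j=1-k_j$. One neighbor of $j$ from each such component gives a star, so $k_j\le\kappa$.

Let $S_t$ consist of the tree neighbors of $j$ within distance $t$, together with one fixed cell-mate of $j$ if $e_j=1$. For $t\ge t_0$, Kruskal's algorithm shows that the edges inside cells and the tree edges of length at most $t$ already connect each component of $\Gamma_t$. Moreover, all cell-mates of $j$ lie in one component of $\Gamma_t-j$. Therefore $k_j(t)$ is the number of components of $\Gamma_t-j$ that meet $S_t$.

Adding an element to $S_t$ raises this number by at most one, and adding edges cannot raise it. So $|S_t|-k_j(t)$ is nonnegative and nondecreasing, with final value $d_j+e_j-1$. Also, $|S_t|$ increases from at least $e_j$ to $d_j+e_j$, so $\|1-|S_\cdot|\|_V\le d_j+1-e_j$. Writing $g_j=(1-|S_t|)+(|S_t|-k_j)$, we obtain
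\[
\|g_j\|_V\le2d_j,\qquad\|g_j\|\le\min\{\kappa,d_j\}.
\]
The second bound uses $k_j\le\min\{\kappa,d_j+1\}$ and the fact that $k_j(t)=0$ forces $e_j=0$, hence $d_j\ge1$.

\emph{Mean and tail.} It follows that $B\le4\kappa N$, and Inequality~\ref{eq:main1} bounds $\E Z$. Put $F=\beta_0(X_n)$ and $Z_j=\|F^{(j)}-\E F\|$. Then $Z_j$ does not depend on $x_j$, $|Z-Z_j|\le\kappa$ and $\sum_j(Z-Z_j)^2\le2\kappa N$. The modified logarithmic Sobolev inequality~\cite[Theorem~6.6]{blm} states that
\[
\lambda\E[Ze^{\lambda Z}]-\E e^{\lambda Z}\ln\E e^{\lambda Z}\le\sum_j\E\big[e^{\lambda Z}\varphi(-\lambda(Z-Z_j))\big],
\]
where $\varphi(y)=e^y-y-1$. As $\varphi(y)\le y^2$ for $|y|\le1$, the derivative of $\lambda^{-1}\ln\E e^{\lambda Z}$ is at most $2\kappa N$ on $(0,1/\kappa]$. Hence $\ln\E e^{\lambda(Z-\E Z)}\le2\kappa N\lambda^2$ on that interval. For $\epsilon\le1$, apply Markov's inequality with $\lambda=\epsilon/(4\kappa)$. For $\epsilon>1$ the event is null, because $Z\le N$.\qed
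\end{pf}

Theorem~\ref{thm:h0} applies to any data-dependent choice of level. It also quantifies the variance side of the Coarse-Refinement dilemma: for every distribution on $[0,1]^d$, refining down to level $t_0\le1$ produces fluctuations of order at most $\min\{\sqrt n,t_0^{-d/2}\}$. Next we show that $\kappa$ is the right measure of capacity.

\begin{thm}[Characterization by the star number]\label{thm:char}
Let $Z$ be as above, with $t_0=0$.
\begin{enumerate}
\item[(a)] $\sup_\mu\E Z/n\to0$ as $n\to\infty$ if and only if $\kappa<\infty$.
\item[(b)] If $\Omega\ne\{0\}$ is a normed space then, with a universal constant $C$,
\[
\frac{n\min\{\kappa,n\}}{4000}\le\sup_\mu\sup_t\Var\beta_0(X_n;t)\le\sup_\mu\E Z^2\le Cn\min\{\kappa,n\}.
\]
\end{enumerate}
\end{thm}

\begin{pf}
The upper bounds follow from $Z\le n$ and from integrating the tail in Theorem~\ref{thm:h0}. Section~\ref{sec:stars} proves the lower bound in (b). When $\kappa=\infty$ and $n\ge60$, it also provides, in any metric space, $\mu$ and $t$ with $\Var\beta_0(X_n;t)\ge n^2/4000$. Then $\E Z\ge\E Z^2/n\ge n/4000$.\qed
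\end{pf}

Thus, in the worst case over distributions on a normed space, controlling all levels costs only a universal factor more than controlling one.

\section{Generalization bounds in arbitrary degree}\label{sec:hp}

We first return to the setting of Inequality~\ref{eq:source}.

\begin{thm}[Level-free HC $p$-homology convergence]\label{thm:hc}
Consider an HC method for which inserting any point into any dataset changes $\beta_p$ by a curve $g$ with $\|g\|\le c$ and $\|g\|_V\le v$, where $0<c\le v$. Fix $X$, let $X^q=X\cup\{x'_1,\dots,x'_q\}$ with independent $x'_i$, and define the drift $D_q=\E\beta_p(X^q)-\beta_p(X)$. Then
\[
Z=\sup_t\frac1m\sum_{q=1}^m|\beta_p(X^q;t)-\beta_p(X;t)-D_q(t)|
\]
satisfies, for all $\epsilon>0$,
\[
\Prob\Big(Z>14c\sqrt{m\ln(4v/c)}+m\epsilon\Big)\le\exp\Big(-\frac{m\epsilon^2}{2c^2}\Big).
\]
\end{thm}

\begin{pf}
For $F=\beta_p(X^q)$ we have $A\le mc^2$ and $B\le mcv$. By Inequality~\ref{eq:main1} and the triangle inequality, $\E Z\le14\Psi(mc^2,mcv)$. Replacing one new point changes $Z$ by at most $2c$, so McDiarmid's inequality~\cite[Theorem~6.2]{blm} completes the proof.\qed
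\end{pf}

The sum in Inequality~\ref{eq:source} has become a centered average, and Section~\ref{sec:toy} shows that both changes are necessary. With $M$ levels one may always take $v=2Mc$, so Theorem~\ref{thm:hc} recovers the union bound up to constants. However, $v$ can stay bounded when $M$ is infinite.

To bound the variation in higher degree, let $s_k(K)$ be the number of $k$-simplices of a finite complex $K$, and $z_k(K)$ the dimension of its cycle space $Z_k(K)$. Then $\beta_p=z_p+z_{p+1}-s_{p+1}$. Define
\[
W=z_p+z_{p+1}+s_{p+1}=\beta_p+2s_{p+1}.
\]
For a function $\Phi$ of complexes, write $\Delta_j\Phi(K)=\Phi(K)-\Phi(K-j)$, where $K-j$ consists of the simplices avoiding vertex $j$. The monotonicity behind the next lemma was used in~\cite{hst} to prove weak stabilization.

\begin{lemma}\label{lem:mono}
Let $K\subseteq K'$ contain the vertex $j$, which has $N_j-1$ neighbors in $K$. Then
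\begin{gather*}
|\Delta_j\beta_p(K)|\le\Delta_jW(K)\le2N_j^{p+1},\\
|\Delta_j\beta_p(K')-\Delta_j\beta_p(K)|\le\Delta_jW(K')-\Delta_jW(K).
\end{gather*}
\end{lemma}

\begin{pf}
Since $Z_k(K)\cap Z_k(K'-j)=Z_k(K-j)$, the quotient $Z_k(K)/Z_k(K-j)$ embeds in $Z_k(K')/Z_k(K'-j)$. So $\Delta_jz_k$ is nondecreasing in the complex, as is $\Delta_js_k$. The same quotient embeds in the quotient of chain spaces $C_k(K)/C_k(K-j)$, so $0\le\Delta_jz_k\le\Delta_js_k\le\binom{N_j-1}{k}$. Comparing the formulas for $\beta_p$ and $W$ gives the claims, with $\Delta_jW\le2\binom{N_j}{p+1}$.\qed
\end{pf}

Let $N_j(t)$ count the sample points in $\mathbb B(x_j,t)$, including $x_j$. For both filtrations, Lemma~\ref{lem:mono} telescopes on $I=[0,T]$ to
\begin{equation}\label{eq:var}
\|g_j\|\le\|g_j\|_V\le2N_j(T)^{p+1}.
\end{equation}
The levels at which $g_j$ jumps may depend on distant points, but its total variation is controlled locally.

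\begin{thm}[Uniform $p$-homology convergence]\label{thm:local}
Consider the \v Cech or Vietoris--Rips filtration, and suppose that $n\mu(\mathbb B(x,T))\le\Lambda$ for all $x\in\Omega$. There is $C=C(p,\Lambda)$ such that, for all $s\ge1$,
\[
\Prob\Big(\sup_{t\le T}|\beta_p(X_n;t)-\E\beta_p(X_n;t)|>C\big(\sqrt{sn}+s^{p+2}\big)\Big)\le e^{-s}.
\]
\end{thm}

\begin{pf}
Call the supremum $Z$. Given $x_j$, the variable $N_j(T)-1$ is binomial with mean at most $\Lambda$, so each of its moments is bounded. Inequalities~\ref{eq:main1} and~\ref{eq:var} give $\E Z\le C\sqrt n$.

Draw $n$ further points, and let $Z'_j$ be $Z$ with $x_j$ replaced by $x_{n+j}$. Put $r=2p+2$ and $U=\sum_{j\le2n}N_j(T)^r$, now counting neighbors among all $2n$ points. By Inequality~\ref{eq:var}, $\sum_j(Z-Z_j')^2\le8U$. The moment inequality~\cite[Theorem~15.5]{blm} gives, for integers $k\ge1$,
\begin{equation}\label{eq:bblm}
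\|(Z-\E Z)_+\|_{L^{2k}}^2\le Ck\Big\|\sum_j(Z-Z'_j)^2\Big\|_{L^k}\le 8Ck\|U\|_{L^k}.
\end{equation}

We bound $\|U\|_{L^k}$ by the conditioning method of~\cite{jor}. Fix the positions $x_H$ of a set $H$ of $h$ indices. The neighbors of $j$ outside $H$ have a count with bounded conditional $r$-th moment. The count of neighbors inside $H$ is at most $h$. For $j\notin H$ it has conditional mean at most $h\Lambda/n$, hence $r$-th moment at most $h^r\Lambda/n$. Summing over $j$,
\[
\E[U\mid x_H]\le C(n+h^{r+1}).
\]
Now $U$ is a sum of indicators, each depending on at most $r+1$ points. Expand $U^{k-1}$ and, in each term, condition on the points involved. This yields $\E U^k\le C(n+k^{r+1})\E U^{k-1}$, and by induction $\|U\|_{L^k}\le C(n+k^{2p+3})$.

Inequality~\ref{eq:bblm} now gives $\|(Z-\E Z)_+\|_{L^{2k}}\le C(\sqrt{kn}+k^{p+2})$. Apply Markov's inequality with $k=\lceil s\rceil$.\qed
\end{pf}

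On the cube, the typical ambient space in~\cite{vaz}, the restriction $t\le T$ can be removed.

\begin{thm}[The whole \v Cech filtration]\label{thm:all}
Let $\mu$ have a density $f$ on the Euclidean cube $\Omega=[0,1]^d$ with $0<\inf f\le\sup f<\infty$. For the \v Cech filtration,
\[
\E\sup_{t\ge0}|\beta_p(X_n;t)-\E\beta_p(X_n;t)|\le C\sqrt n,
\]
where $C$ depends only on $p$, $d$, $\inf f$ and $\sup f$.
\end{thm}

\begin{pf}
Let $\delta(z)=\min_{i\ne j}|z-x_i|$ and $R_j=\sup\{\delta(z):z\in\Omega,\ |z-x_j|\le\delta(z)\}$. If $t\ge2R_j$, every $z\in\Omega$ with $|z-x_j|\le t/2$ has $\delta(z)\le t/2$. So deleting $x_j$ leaves the union of the balls of radius $t/2$ in $\Omega$ unchanged, and $g_j(t)=0$ by the nerve theorem. Thus $\|g_j\|_V\le2N_j(2R_j)^{p+1}$ on $[0,\infty)$.

Suppose $R_j>r$, which requires $r<\sqrt d$, and let $z$ be a witness. If $|z-x_j|>r$, move $z$ towards $x_j$ until $|z-x_j|=r$. In either case we obtain an open ball of radius $r$, centered in $\Omega$ within distance $r$ of $x_j$, that contains no $x_i$ with $i\ne j$. The set of possible centers has an $r/2$-net of at most $5^d$ points, so an open ball of radius $r/2$ around one of them is empty as well. Hence $\Prob(n^{1/d}R_j\ge l)\le Ce^{-cl^d}$. By the Cauchy--Schwarz inequality and binomial moment bounds,
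\begin{align*}
\E N_j(2R_j)^{2p+2}&\le\sum_{l\ge0}\Prob(n^{1/d}R_j\ge l)^{1/2}\big(\E N_j(2(l+1)n^{-1/d})^{4p+4}\big)^{1/2}\\
&\le C\sum_{l\ge0}e^{-cl^d/2}(l+1)^{d(2p+2)}<\infty.
\end{align*}
So $B\le Cn$, and Inequality~\ref{eq:main1} applies.\qed
\end{pf}

\section{An asymptotic perspective on the generalization bounds}\label{sec:limit}

We now identify the limit law of the fluctuations. Let $\mu$ have a continuous positive density $f$ on $[0,1]^d$, where $d\ge2$, and let $0\le p\le d-1$. Use either filtration, with coefficients in $\mathbb F_2$, and put
\[
F_n(t)=\beta_p(X_n;tn^{-1/d}),\qquad\bar F_n=n^{-1/2}(F_n-\E F_n).
\]
We rely on the following known results.

\begin{thm}[{\cite{gtt}; \cite[Proposition~3.1 and Theorem~4.5]{kp}}]\label{thm:known}
(a) For $t>0$, $n^{-1}\E F_n(t)\to b(t)=\int f(x)\,b^\circ(tf(x)^{1/d})\,dx$, where $b^\circ$ is the limit for the uniform density. (b) The finite-dimensional distributions of $\bar F_n$ converge to centered Gaussian ones.
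\end{thm}

What remains is tightness. We derive it from regularity of the \emph{mean} curve alone, by a convexity argument that for $p=0$ goes back to Aizenman, Kesten and Newman~\cite{akn}.

\begin{thm}[Functional limit theorem]\label{thm:fclt}
Suppose that $b$ is differentiable on $(0,\infty)$. For every $T<\infty$, $\bar F_n$ converges in distribution in the Skorokhod space $D[0,T]$ to a centered Gaussian process $\mathcal G$ with continuous paths. In particular, $\sup_{t\le T}|\bar F_n(t)|$ converges in distribution to $\sup_{t\le T}|\mathcal G(t)|$.
\end{thm}

\begin{pf}
Write $G_j(t)=\Delta_jW(X_n;tn^{-1/d})$ and $Q_n=n^{-1}\sum_jG_j$. By Lemma~\ref{lem:mono}, $G_j$ is nondecreasing, and each moment of $G_j(T)$ is bounded uniformly in $n$.

\emph{Step 1: convexity.} This step does not use differentiability of $b$. By a change of variables, $n^{-1}\E s_k(X_n;tn^{-1/d})$ is at most $(Ct^d)^k/(k+1)!$ and converges to $\gamma_kt^{dk}$ for a constant $\gamma_k$. Hence
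\[
n^{-1}\E W(X_n;tn^{-1/d})\to w(t)=b(t)+2\gamma_{p+1}t^{d(p+1)}.
\]
The increments of $W$ in $t$ lie between $0$ and those of $s_p+2s_{p+1}$. So $w$ is continuous and the convergence is locally uniform.

Put $\phi(\lambda)=\lambda w(\lambda^{1/d})$, fix $t>0$, and let $W_q=W(X_q;tn^{-1/d})$. Then
\begin{equation}\label{eq:lln}
n^{-1}\E W_q\to t^{-d}\phi(at^d)\qquad\text{whenever } q/n\to a>0.
\end{equation}
By symmetry, $\E W_q-\E W_{q-1}=\E\Delta_1W(X_q;tn^{-1/d})$, which is nondecreasing in $q$ by Lemma~\ref{lem:mono}. So $\E W_q$ is convex in $q$, and $\phi$ is convex. Squeezing $\E G_1(t)=\E W_n-\E W_{n-1}$ between difference quotients gives
\begin{equation}\label{eq:deriv}
\E G_1(t)\to\phi'(t^d)\qquad\text{whenever }\phi'(t^d)\text{ exists}.
\end{equation}

\emph{Step 2: convergence of $Q_n$.} By hypothesis the convex function $\phi$ is differentiable, so $Q(t)=\phi'(t^d)$ is continuous for $t>0$. Set $Q(0)=\mathbf 1_{\{p=0\}}$. We have $G_1(t)=Q(0)$ unless $x_1$ has a neighbor, an event of probability at most $Ct^d$. So $Q_n(0)=Q(0)$ almost surely, and $Q$ is continuous at $0$.

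For $t>0$ and $q<n$, Lemma~\ref{lem:mono} gives $W_n-W_q\le\sum_{j>q}G_j(t)$. Conditioning on the $\sigma$-algebra $\mathcal E$ generated by the unordered sample,
\[
Q_n(t)\ge\frac{\E[W_n-W_q\mid\mathcal E]}{n-q}.
\]
Lemma~\ref{lem:main} gives $\E|W_q-\E W_q|\le C\sqrt n$ for $q\le n$. So for $q=\lfloor an\rfloor$ and $a<1$, Equation~\ref{eq:lln} shows that the right side converges in $L^1$ to the slope of $\phi$ over $[at^d,t^d]$. Letting $a\uparrow1$ yields $\E(Q(t)-Q_n(t))_+\to0$. Since $\E Q_n(t)\to Q(t)$ by Equation~\ref{eq:deriv}, we conclude that $Q_n(t)\to Q(t)$ in $L^1$.

\emph{Step 3: tightness.} Fix $0=t_0<\dots<t_L=T$, with cells $[t_l,t_{l+1})$, the last one closed. On the $l$-th cell define $H(t)=F_n(t)-F_n(t_l)$. By Lemma~\ref{lem:mono}, the $j$-th insertion cost of $H$ is bounded there by $G_{j,l}=G_j(t_{l+1})-G_j(t_l)$, and its norm $\|\cdot\|_V$ is at most $2G_j(T)$. For the curve $H$ we therefore have $B\le Cn$ and, by the Cauchy--Schwarz inequality,
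\[
A_*\le\E\max_l\sum_jG_{j,l}^2\le\Big(\E\max_l\sum_jG_{j,l}\Big)^{1/2}\big(n\,\E G_1(T)^3\big)^{1/2}.
\]
Inequality~\ref{eq:main2} and Step 2 give, with $C$ independent of the partition,
\[
\limsup_nn^{-1/2}\,\E\|H-\E H\|\le C\max_l\big(Q(t_{l+1})-Q(t_l)\big)^{1/8}.
\]
Apply this to the two partitions cut at the even and at the odd multiples of $\delta$. Levels less than $\delta$ apart share a cell in one of them. As $Q$ is uniformly continuous,
\[
\lim_{\delta\to0}\limsup_n\E\sup_{|s-t|<\delta}|\bar F_n(s)-\bar F_n(t)|=0.
\]
Since $\bar F_n(0)=0$ almost surely, $(\bar F_n)$ is tight and its limit points have continuous paths~\cite[Theorem~15.5]{bill}. Theorem~\ref{thm:known}(b) identifies the limit.\qed
\end{pf}

Recall that $\beta_p$ is \emph{strongly stabilizing} at intensity $\lambda$ if a homogeneous Poisson process $\mathcal P$ of that intensity admits an almost surely finite radius $R$ with the following property. The change in $\beta_p(\cdot\,;1)$ caused by adding the origin to $(\mathcal P\cap\mathbb B(0,R))\cup Y$ is the same for all finite sets $Y$ outside $\mathbb B(0,R)$.

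\begin{corollary}\label{cor:cases}
The conclusion of Theorem~\ref{thm:fclt} holds in each of these cases:
\begin{enumerate}
\item[(i)] every level set of $f$ is Lebesgue-null, as when $f$ is real-analytic and nonconstant;
\item[(ii)] $p=0$;
\item[(iii)] $d=2$ and the filtration is the \v Cech one;
\item[(iv)] $\beta_p$ is strongly stabilizing at every intensity.
\end{enumerate}
\end{corollary}

\begin{pf}
Put $\psi(\lambda)=\lambda b^\circ(\lambda^{1/d})$, so that $t^db(t)=\int\psi(t^df(x))\,dx$. By Step 1 for the uniform density, $\psi$ is a convex function minus a polynomial. It is therefore locally Lipschitz on $(0,\infty)$ and differentiable outside a countable set. Dominated convergence proves (i), and reduces the other cases to differentiability of $\psi$. So assume that $f$ is uniform.

(ii) Here $\psi(\lambda)/\lambda$ is the mean reciprocal size of the cluster of a typical Poisson point~\cite[Theorem~13.25]{penrose}. This function is continuously differentiable~\cite[Theorem~11.7]{cl}.

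(iii) By the nerve theorem, $\beta_0-\beta_1=\sum_k(-1)^ks_k$. Its normalized mean converges to the entire function $\sum_k(-1)^k\gamma_kt^{2k}$, so the claim follows from (ii).

(iv) Let $t_n\to t>0$. On any fixed ball, the point process $\{(x_i-x_1)n^{1/d}/t_n\}_{i\ge2}$ converges in total variation to a Poisson process of intensity $t^d$. Since $s_{p+1}$ is local, $W$ is strongly stabilizing too. By coupling and uniform integrability, $\E G_1(t_n)$ has a limit that does not depend on the sequence $(t_n)$. By Equation~\ref{eq:deriv} and a diagonal choice, both one-sided derivatives of $\phi$ at $t^d$ arise as such limits. They are therefore equal.\qed
\end{pf}

\begin{rmk}
Krebs and Polonik~\cite[Section~2 and Theorem~4.2]{kp} state strong stabilization for all $p\le d-1$ and all intensities. Given that result, which we quote without reproving, case (iv) removes the hypothesis of Theorem~\ref{thm:fclt} altogether. Our tightness proof in cases (i)--(iii) does not use it.
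\end{rmk}

\section{Examples and lower bounds}\label{sec:examples}

\subsection{Toy example - Atoms}\label{sec:toy}

Let $\mu$ be uniform on two points at distance one, let $X$ consist of one of them, and take $t<1$. With probability $1/2$, $x'_1$ is the other point and the sum in Inequality~\ref{eq:source} equals $m$. As $\tilde c_0=1$ and $M=2$, that inequality fails for $\epsilon<1$ and large $m$.

Now let $\mu$ give mass $1/2$ to the single point of $X$ and spread the rest uniformly over a segment. Then $\beta_0(X^q;0)-\beta_0(X;0)$ is binomial with parameters $q$ and $1/2$. The drift is $q/2$, and even after centering, the sum over $q\le m$ has mean of order $m^{3/2}$. So the centering, the averaging and the order $\sqrt m$ in Theorem~\ref{thm:hc} are all needed.

\subsection{Example I - Stars}\label{sec:stars}

With $k_1$ as in the proof of Theorem~\ref{thm:h0}, let $\bar k(x)=\E[k_1(t)\mid x_1=x]$. Then $\E[\beta_0\mid x_1]$ equals a constant minus $\bar k(x_1)$. Projecting onto sums of functions of one point gives
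\[
\Var\beta_0(X_n;t)\ge n\Var\bar k(x_1).
\]

Let $60\le k\le n$ and $L=\lceil n/(k+1)\rceil$. Suppose that $\Omega$ contains $L$ $k$-stars at a common level $t$, at mutual distances greater than $t$. Let $\mu$ be uniform on their $\ell=L(k+1)$ points, and note that $n\le\ell\le2n$. At a leaf, $\bar k\le1$. If $x_1$ is a center that is not sampled again, each of its sampled leaves contributes one component. So at a center
\[
\bar k\ge k\Big[\Big(1-\frac1\ell\Big)^{n-1}-\Big(1-\frac2\ell\Big)^{n-1}\Big]\ge k\,\frac{n-1}{\ell}\Big(1-\frac2n\Big)^{n-2}\ge\frac{k}{4e^2}\ge\frac k{30}.
\]
The centers have total mass $1/(k+1)$, and $k/30-1\ge k/60$. Hence
\[
\Var\beta_0(X_n;t)\ge n\,\frac{k}{(k+1)^2}\Big(\frac k{60}\Big)^2\ge\frac{nk}{4000}.
\]
If $\kappa=\infty$, take $k=n$, so that one star suffices. In a normed space, take $k=\min\{\kappa,n\}$ and use translates of one star. If that minimum is below $60$, use instead the second distribution of Section~\ref{sec:toy} at $t=0$. There $\bar k\ge1/2$ at the atom and $\bar k=0$ elsewhere, so the variance is at least $n/16\ge nk/4000$.

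\subsection{Example II - A planar ladder}

Theorem~\ref{thm:h0} has no analogue for $H_1$. In $\mathbb R^2$, give mass $1/n$ to $o=(1/2,0)$, and share the rest equally among $a_i=(i/n,1)$ and $a'_i=(i/n,-1)$, $1\le i\le n$. Consider either filtration at $t=2$. Repeated points do not affect the homotopy type.

A simplex avoiding $o$ lies in the upper row, in the lower row, or in one pair $\{a_i,a'_i\}$. If $o$ is not sampled, then $\beta_1=(J-1)_+$, where $J$ counts the pairs with both members sampled. If $o$ is sampled, it can be added to every simplex, because the unit disc around $o$ contains $(1/2,\pm1)$ and every $(i/n,0)$. The complex is then a cone and $\beta_1=0$. Therefore
\[
n^{-1}\E\beta_1\to e^{-1}(1-e^{-1/2})^2>1/20.
\]
For large $n$, we have $|\beta_1-\E\beta_1|\ge n/20$ with probability at least $1-e^{-1}$. Some hypothesis on $\mu$ is thus unavoidable in Theorems~\ref{thm:local} and~\ref{thm:all}.

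\section{Conclusion}\label{sec:conclusion}

The cost of choosing a level from the data is governed by the total variation of the insertion costs, and the number of levels need not enter. For single linkage, this gives the rate $\sqrt{\kappa n}$, matching lower bounds, and a characterization of the metric spaces that admit distribution-free guarantees. In higher degree, it gives the rate $\sqrt n$ under assumptions on the distribution, together with a Gaussian limit for the Betti curve.

Our bounds concern fluctuations around the mean, so they address the variance side of the Coarse-Refinement dilemma and do not estimate the drift. They also concern ranks, rather than the maps induced by data inclusion. Extending them to two-parameter persistent Betti numbers is left open.

\appendix
\section{Proofs}\label{app:proofs}

\newproof{pot}{Proof of Lemma~\ref{lem:main}}
\begin{pot}
By right-continuity, suprema may be taken over a fixed countable set of levels. By monotone convergence, it suffices to treat a finite set of levels containing $t_0$. Restricting to it does not increase $A_*$, $A$ or $B$.

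\emph{Step 1: symmetrization, following~\cite{ivv}.} Let $y$ be an independent copy of $x$, and let $\xi_1,\dots,\xi_n$ be Bernoulli variables of mean $u\in(0,1)$, independent of each other and of $(x,y)$. Put $\tilde x_j=y_j$ if $\xi_j=1$, and $\tilde x_j=x_j$ otherwise. Then $\Phi(u)=\E[F(\tilde x)\mid x]$ is a polynomial in $u$ with $\Phi(0)=F(x)$ and $\Phi(1)=\E F$. Differentiating the Bernoulli weights,
\[
u(1-u)\Phi'(u)=\E\Big[\sum_j(\xi_j-u)F(\tilde x)\Bigm|x\Big]=\E\Big[\sum_j(\xi_j-u)g_j(\tilde x)\Bigm|x\Big],
\]
because $F^{(j)}(\tilde x)$ does not involve $\xi_j$. Given $\xi$, the vector $\tilde x$ has the law of $x$. So $(\tilde x,\xi)$ has the law of $(x,\xi)$, and
\[
\E\|F-\E F\|\le\int_0^1\E\Big\|\sum_j(\xi_j-u)g_j(x)\Big\|\frac{du}{u(1-u)}.
\]
By Jensen's inequality, we may replace $\xi_j-u$ with $\xi_j-\xi'_j$, where $\xi'$ is an independent copy of $\xi$. This difference has the law of $\varepsilon_j\eta_j$, for a uniform sign $\varepsilon_j$ and an independent Bernoulli variable $\eta_j$ of mean $\theta=2u(1-u)$. Thus
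\begin{equation}\label{eq:sym}
\E\|F-\E F\|\le\int_0^1\E\Big\|\sum_j\varepsilon_j\eta_jg_j(x)\Big\|\frac{du}{u(1-u)}.
\end{equation}

\emph{Step 2: deterministic curves.} For curves $h_1,\dots,h_n$, put $a=\max_t\sum_jh_j(t)^2$ and $b=\sum_j\|h_j\|\|h_j\|_V\ge a$. We claim that
\begin{equation}\label{eq:rad}
\E\Big\|\sum_j\varepsilon_jh_j\Big\|\le3\Psi(a,b).
\end{equation}
Assume $a>0$. Let $Y_t=\sum_j\zeta_jh_j(t)$ with independent standard Gaussian $\zeta_j$, and let $\nu(t)=2\sum_j\|h_j\|\,\mathrm{TV}(h_j;[t_0,t])\in[0,2b]$. Then $\E(Y_t-Y_s)^2\le|\nu(t)-\nu(s)|$.

Cut $[0,2b]$ into $\lceil b/a\rceil\le2b/a$ intervals of length at most $2a$, and group the levels according to the interval containing $\nu(t)$. On each group, compare $Y$ with Brownian motion at the times $\nu(t)$. The Sudakov--Fernique inequality shows that $\max Y_t$ and $\max(-Y_t)$ over the group have means at most $2\sqrt{a/\pi}$, the expected maximum of Brownian motion on $[0,2a]$.

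There are at most $4b/a$ such maxima, and each is a $\sqrt a$-Lipschitz function of $\zeta$. Gaussian concentration and the maximal inequality for sub-Gaussian variables~\cite[Theorem~5.5 and Section~2.5]{blm} give
\[
\E\|Y\|\le2\sqrt{a/\pi}+\sqrt{2a\ln(4b/a)}.
\]
Writing $\zeta_j=\varepsilon_j|\zeta_j|$ and using Jensen's inequality,
\[
\E\Big\|\sum_j\varepsilon_jh_j\Big\|\le\sqrt{\pi/2}\;\E\|Y\|\le\big(\sqrt{2/\ln4}+\sqrt\pi\big)\Psi(a,b)\le3\Psi(a,b).
\]

\emph{Step 3: integration.} Apply Inequality~\ref{eq:rad} to $h_j=\eta_jg_j$, conditionally on $x$ and $\eta$. Then $\E a\le\min\{\theta A,A_*\}$ and $\E b=\theta B$. Concavity and monotonicity of $\Psi$ give
\[
\E\Psi(a,b)\le\Psi(\theta A,\theta B)=\sqrt\theta\,\Psi(A,B).
\]
Since $\int_0^1(u(1-u))^{-1/2}du=\pi$, Inequality~\ref{eq:sym} yields the bound $3\sqrt2\,\pi\Psi(A,B)\le14\Psi(A,B)$. Also $14\Psi(A,B)\le14\sqrt{B\ln4}\le17\sqrt B$. This proves Inequality~\ref{eq:main1}.

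Finally, $\ln(4y)\le2\sqrt y$ gives $\Psi(a,b)\le\sqrt2\,(ab)^{1/4}$. By H\"older's inequality, $\E\Psi(a,b)\le\sqrt2\,(A_*\theta B)^{1/4}$. As $\int_0^1(u(1-u))^{-3/4}du<\infty$, Inequality~\ref{eq:main2} follows from Inequality~\ref{eq:sym}.\qed
\end{pot}

\end{document}
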